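\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{reform}{Reformulation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{A Sample Based Vysochanskij--Petunin Inequality Without a Risk Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priore and Oishi bounded the probability that a new observation exceeds the mean of $N$ independent samples by $\lambda$ sample standard deviations, provided that the studentized residual is unimodal. Their bound never falls below $4/(9(N+1))$. We remove this floor. For $N\ge3$ samples and a new observation that are exchangeable and have a unimodal studentized residual, we prove a closed-form bound that holds for every $\lambda>0$, is strictly smaller than theirs, and is less than $3/(2(1+\lambda^2))$. Within this exchangeable class, $3/2$ is the best constant valid for all $N$. For $N\ge19$, the bound is attained in the class whenever its value lies between $10/(3(N+1))$ and $1-10/(N+1)$, and it is optimal up to a factor $1-10/(N+1)$ elsewhere. For i.i.d.\ log-concave samples we prove a second bound, which needs no hypothesis on the residual. Both bounds turn joint chance constraints on linear systems into linear constraints, when the risk allocation is fixed in advance and the risk is averaged over the data.
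\end{abstract}

\section{Introduction}

A controller for a safety critical system must often be designed from a short record of past disturbances. A spacecraft, for example, may have logged a few dozen maneuvers, while each of its constraints may fail only once in a thousand. A common remedy is to tighten each constraint by the sample mean plus a multiple $\lambda$ of the sample standard deviation. The designer then needs to know how much risk a given $\lambda$ leaves.

Without information on the shape of the distribution, small risks require many samples. The scenario approach \cite{CC} uses a sample size inversely proportional to the risk. Saw, Yang and Mo \cite{SYM} proved a Chebyshev inequality with estimated moments, which has multivariate \cite{SVG} and one-sided \cite{TB,PO2} relatives. No inequality of this kind that is valid for all exchangeable data can certify a risk below $1/(N+1)$ from $N$ samples.

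Shape information helps when the moments are known. Unimodality gives the one-sided Vysochanskij--Petunin inequality \cite{MS,IKH}, and sharp bounds for log-concave laws were obtained recently \cite{Pin,GZ}. For estimated moments, the closest result we know is the main theorem of Priore and Oishi \cite{PO}. It assumes that the studentized residual is unimodal. Its excess over the known-moment bound is of order $N^{-1/2}$, and it still has a floor, at $4/(9(N+1))$.

Our main contribution is a bound under the same unimodality condition that \emph{tends to zero for every fixed $N\ge3$}, together with a proof that it is \emph{exactly optimal for exchangeable data} when $N\ge19$ and the risk is not within order $1/N$ of zero or one. At the remaining risk levels it is optimal up to a factor $1-O(1/N)$. The upper bound is short. It combines the exchangeability argument of \cite{SYM} with the fact that a residual has bounded range \cite{Sam}, near the end of which a unimodal law can place little mass. Most of the work lies in the matching examples, which need a unimodal marginal, a constant sum and a constant sum of squares at once. These examples are dependent, so we do not claim optimality among i.i.d.\ samples. Since unimodality of a residual can be hard to verify, we also give a bound that assumes only a log-concave population.

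Section \ref{sec:setup} sets up the problem. Section \ref{sec:methods} states the inequalities and applies them to chance constraints. Section \ref{sec:results} compares them with earlier bounds, and Section \ref{sec:conc} concludes. The inequalities are proved in the Appendix.

\section{Preliminary and Problem Setup}\label{sec:setup}

Let $x_1,\dots,x_N$ be real samples, let $x_0$ be a future observation, and put $n=N+1$. Write
\[
\hat\mu=\frac1N\sum_{i=1}^N x_i,\qquad
\hat\sigma^2=\frac1N\sum_{i=1}^N(x_i-\hat\mu)^2,\qquad
p(\lambda)=\P(x_0-\hat\mu\ge\lambda\hat\sigma).
\]
Let $\hat\mu_*$ and $\hat\sigma_*$ be the same statistics for all $n$ points, with divisor $n$. The \emph{studentized residuals} are $z_i=(x_i-\hat\mu_*)/\hat\sigma_*$. We write $t_+=\max(t,0)$, $H_j=\sum_{i=1}^j1/i$, and $\delta_0$ for the unit mass at zero.

\subsection{Problem Formulation}

Consider the system $\vec x(k+1)=A\vec x(k)+B\vec u(k)+\vec w(k)$ on a finite horizon, with known initial state and polytopic target sets. The state is affine in the stacked input $\vec U$ and the stacked disturbance $\vec W$. Staying in the target sets therefore amounts to finitely many inequalities
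\begin{equation}\label{eq:half}
\vec c_j^{\,\top}\vec U+\vec b_j^{\,\top}\vec W\le h_j,\qquad j=1,\dots,J,
\end{equation}
where we may take $\vec b_j\ne0$. The law of $\vec W=\vec W^{[0]}$ is unknown, and samples $\vec W^{[1]},\dots,\vec W^{[N]}$ are available. For each $j$ we work with the scalars $x_i=\vec b_j^{\,\top}\vec W^{[i]}$.

\begin{defn}[Unimodality \cite{DJ}]
A law is unimodal with mode $m$ if its distribution function is convex on $(-\infty,m)$ and concave on $[m,\infty)$. An atom at $m$ is allowed.
\end{defn}

By Khinchin's theorem \cite{DJ}, these are the laws of $m+UV$ with $U\sim\Unif[0,1]$ independent of $V$. We use two alternative assumptions.

\begin{assm}\label{a:uni}
The variables $x_0,\dots,x_N$ are exchangeable and almost surely not all equal, and $z_0$ is unimodal.
\end{assm}

\begin{assm}\label{a:lc}
The variables $x_0,\dots,x_N$ are i.i.d.\ with a continuous distribution function $F$, and $1-F$ is log-concave.
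\end{assm}

Nondegenerate i.i.d.\ Gaussian samples satisfy Assumption \ref{a:uni} for $N\ge3$ \cite[Lemma 1]{PO}. If the $\vec W^{[i]}$ are i.i.d.\ with a log-concave density, then Assumption \ref{a:lc} holds for every $j$ \cite{Pre}.

\begin{prob}
Under either assumption, bound $p(\lambda)$ as tightly as possible, and use the bound to keep the probability of violating \eqref{eq:half} at most $\alpha$.
\end{prob}

\section{Methods}\label{sec:methods}

\subsection{A Concentration Inequality Without a Floor}

The bound to be improved is \cite[Theorem 1]{PO}, which for i.i.d.\ samples reads
\begin{equation}\label{eq:old}
p(\lambda)\le f_N(\lambda)=\frac{4}{9(1+\kappa_0^2)}
\quad\text{whenever}\quad
\kappa_0=\frac{\lambda\sqrt N}{\sqrt n+\lambda}>\sqrt{5/3}.
\end{equation}
For $N\ge3$, define
\[
\kappa=\kappa(\lambda)=\frac{\lambda\sqrt N}{\sqrt{n+\lambda^2}},\qquad
\tau=\max\Big\{\sqrt{5/3},\ \frac{\sqrt N+\sqrt{N-3}}3\Big\},\qquad
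\gamma=\frac{4}{9(1+\tau^2)(\sqrt N-\tau)},
\]
and let $g_N(\lambda)=G(\kappa(\lambda))$, where
\begin{equation}\label{eq:G}
G(t)=\begin{cases}
\dfrac{3-t^2}{3(1+t^2)}, & 0<t\le\sqrt{5/3},\\[2ex]
\dfrac{4}{9(1+t^2)}, & \sqrt{5/3}\le t\le\tau,\\[2ex]
\gamma\,(\sqrt N-t), & \tau\le t<\sqrt N.
\end{cases}
\end{equation}
The function $g_N$ is continuous and decreases from $1$ to $0$.

\begin{thm}\label{t:main}
Let $N\ge3$. Under Assumption \ref{a:uni}, for every $\lambda>0$,
\[
p(\lambda)\le g_N(\lambda)<\frac{3}{2(1+\lambda^2)}.
\]
Moreover, $g_N(\lambda)<f_N(\lambda)$ on the whole range of \eqref{eq:old}.
\end{thm}

The proof is in Appendix \ref{ap:main}. The next theorem, proved in Appendix \ref{ap:opt}, gives matching lower bounds.

\begin{thm}\label{t:opt}
Let $g_N^\star(\lambda)$ be the supremum of $p(\lambda)$ over all laws satisfying Assumption \ref{a:uni}.
\begin{enumerate}
\item[(a)] If $N\ge19$ and $\frac{10}{3n}\le g_N(\lambda)\le1-\frac{10}n$, then $g_N^\star(\lambda)=g_N(\lambda)$, and the supremum is attained.
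\item[(b)] If $N\ge3$ and $\kappa(\lambda)\ge\tau$, then $g_N^\star(\lambda)\ge\frac N{N+2}\,g_N(\lambda)$. Also $\liminf_{\lambda\to\infty}\lambda^2g_N^\star(\lambda)\ge\frac32\cdot\frac N{N+2}$, so no constant below $3/2$ works in Theorem \ref{t:main} for all $N$.
\item[(c)] If $N\ge19$, then $g_N^\star(\lambda)\ge(1-\frac{10}n)\,g_N(\lambda)$ for all $\lambda>0$. When $g_N(\lambda)\le1/6$, the factor improves to $1-\frac3n$.
\end{enumerate}
\end{thm}

The statement in \cite{PO} asks for unimodality of the residual among $N$ points, whereas the proof there uses the residual among $N+1$ points, as in Assumption \ref{a:uni}. The improvement holds under either reading.

\begin{cor}\label{c:lit}
Let $x_0,\dots,x_N$ be exchangeable, with $\hat\sigma>0$ almost surely and $(x_1-\hat\mu)/\hat\sigma$ unimodal. Then necessarily $N\ge4$. For $\lambda>1/\sqrt{N-1}$ and $\lambda'=\sqrt{((N-1)\lambda^2-1)/N}$,
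\[
p(\lambda)\le g_{N-1}(\lambda')<\frac2{1+\lambda^2}.
\]
Moreover, $g_{N-1}(\lambda')<f_N(\lambda)$ on the whole range of \eqref{eq:old}.
\end{cor}

\subsection{Log-Concave Disturbances}

Under Assumption \ref{a:lc} we compare the sample with an exponential sample. Such comparisons are classical for tolerance limits \cite{BP}. Here both location and scale are estimated, and we make the comparison on the distances from the new observation. The proof is in Appendix \ref{ap:lc}.

\begin{thm}\label{t:lc}
Let $N\ge2$, $\lambda>0$ and $r=\lfloor N/(1+\lambda^2)\rfloor$. Under Assumption \ref{a:lc},
\[
p(\lambda)\le\ell_N(\lambda)=\prod_{j=r+1}^N\Big(1+\frac1N+\frac{\lambda(H_N-H_j)}{\sqrt{N(N-H_N)}}\Big)^{-1}.
\]
If $\lambda>\sqrt{N-1}$, then the exponential law maximizes $p(\lambda)$ among all laws satisfying Assumption \ref{a:lc}.
\end{thm}

For $\lambda\ge\sqrt3$, the product includes all $j$ with $N/4<j\le N/2$, and these have $H_N-H_j\ge1/2$. Hence $\ell_N(\lambda)\le(1+\lambda/(2N))^{-\lfloor N/4\rfloor}$. A risk $\alpha$ is thus reached with both $N$ and $\lambda$ of order $\log(1/\alpha)$.

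\subsection{Polytopic Target Set Constraint}

Let $\hat\mu_j$ and $\hat\sigma_j$ be the sample statistics of $\vec b_j^{\,\top}\vec W^{[i]}$, $1\le i\le N$.

\begin{reform}
Fix $\lambda_1,\dots,\lambda_J>0$ with $\sum_jg_N(\lambda_j)\le\alpha$. Minimize a convex cost over a convex set of inputs, subject to the linear constraints
\begin{equation}\label{eq:tight}
\vec c_j^{\,\top}\vec U+\hat\mu_j+\lambda_j\hat\sigma_j\le h_j,\qquad j=1,\dots,J.
\end{equation}
\end{reform}

The choice $\lambda_j=\sqrt{3J/(2\alpha)}$ meets the risk budget for every $N\ge3$. With \eqref{eq:old}, no choice does so unless $n>4J/(9\alpha)$.

\begin{lem}\label{l:safe}
Let $N\ge3$, let Assumption \ref{a:uni} hold for each $j$, and let $\vec U$ be any measurable function of the samples. The probability that $\vec U$ satisfies \eqref{eq:tight} while \eqref{eq:half} fails is at most $\alpha$. The same holds under Assumption \ref{a:lc}, with $\ell_N$ in place of $g_N$.
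\end{lem}

\begin{proof}
On this event, $\vec b_j^{\,\top}\vec W>\hat\mu_j+\lambda_j\hat\sigma_j$ for some $j$. Apply Boole's inequality and Theorem \ref{t:main} or \ref{t:lc}.
\end{proof}

\begin{lem}
The function $g_N$ is convex on the half-line where $g_N\le1/6$.
\end{lem}

\begin{proof}
For $N\le5$, the second branch of \eqref{eq:G} is a single point. For $N\ge6$, the third branch is tangent to the second, by \eqref{eq:tau} below. So $G$ is convex and decreasing on $[\sqrt{5/3},\sqrt N)$. The claim follows because $\kappa(\lambda)$ is concave.
\end{proof}

The probability in Lemma \ref{l:safe} is taken over both the samples and the future disturbance, and the $\lambda_j$ must not depend on those samples. For $\alpha\le1/6$, they can be tuned beforehand by solving the convex problem in $(\vec U,\lambda_1,\dots,\lambda_J)$ on independent pilot data.

\section{Results}\label{sec:results}

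The rendezvous problem of \cite{PO} has $J=32$ and $\alpha=0.05$, so equal allocation gives each constraint the risk $1/640$. The numbers below are evaluations of the closed-form bounds at this risk.

\subsection{Comparison With the Earlier Sample Based Bound}

The table lists the smallest multiplier that each bound certifies, to one decimal place.
\begin{center}
\begin{tabular}{lccccc}
\hline\hline
$N$ & 20 & 100 & 300 & 1337 & 5000\\ \hline
Bound \eqref{eq:old} & none & none & 602.6 & 31.2 & 22.1\\
Theorem \ref{t:main} & 29.8 & 29.5 & 27.1 & 19.0 & 17.3\\ \hline
\end{tabular}
\end{center}
The earlier bound needs $N\ge284$. Theorem \ref{t:main} certifies $\lambda=31$ for every $N\ge3$, which is less than \eqref{eq:old} requires with 1337 samples. Theorem \ref{t:opt}(a) applies to the last column, so that multiplier cannot be lowered under Assumption \ref{a:uni}.

\subsection{Comparison With Analytic Counterparts}

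On the second branch of \eqref{eq:G},
\[
g_N(\lambda)=\frac4{9(1+\lambda^2)}+\frac{4\lambda^2}{9n(1+\lambda^2)}.
\]
Estimating the moments therefore costs less than $4/(9n)$ over the known-moment bound. For fixed $\lambda>\sqrt{5/3}$ and all large $N$, Theorem \ref{t:opt}(a) shows that the second term is the exact cost under Assumption \ref{a:uni}.

With $\epsilon=1/(1+\lambda^2)$, a Riemann sum gives
\[
\lim_{N\to\infty}\ell_N(\lambda)=\exp\big(-(1+\lambda)(1-\epsilon)-\lambda\epsilon\log\epsilon\big).
\]
As $\lambda\to\infty$, this is asymptotic to the exponential law's own tail $e^{-1-\lambda}$. At risk $1/640$ it certifies $\lambda=6.3$ for all large $N$.

If the samples are known to be i.i.d.\ Gaussian, the classical Student prediction limit is exact and should be preferred. The inequalities above are meant for disturbances whose law is not known to be Gaussian.

\section{Conclusion}\label{sec:conc}

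A unimodal studentized residual is enough to certify arbitrarily small risks from three or more samples. For exchangeable data and $N\ge19$, our bound is exact at risk levels between $10/(3n)$ and $1-10/n$, and optimal up to a factor $1-10/n$ at all others. For i.i.d.\ log-concave data, a sample size logarithmic in the inverse risk suffices with no condition on the residual. We have not determined the exact worst case under Assumption \ref{a:uni} at the extreme levels, or within its i.i.d.\ subclass.

\appendices

\section{Proofs of Theorem \ref{t:main} and Corollary \ref{c:lit}}\label{ap:main}

Put $\psi(t)=(3-t^2)/(3(1+t^2))$. We use the one-sided Vysochanskij--Petunin inequality \cite{MS}, \cite[Theorem 5.2]{IKH}: if $z$ is unimodal with mean $0$ and variance $1$, then
\begin{equation}\label{eq:vp}
\P(z\ge t)\le\psi(t)\quad(0\le t\le\sqrt{5/3}),\qquad
\P(z\ge t)\le\frac4{9(1+t^2)}\quad(t\ge\sqrt{5/3}).
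\end{equation}

\begin{lem}\label{l:chord}
Let $N\ge3$, and let $z\le\sqrt N$ be unimodal with mean $0$ and variance $1$. Then $\P(z\ge t)\le G(t)$ for $0<t<\sqrt N$.
\end{lem}

\begin{proof}
By \eqref{eq:vp}, only $t>\tau$ needs proof. Let $m$ be a mode.

Suppose first that $t\le m$. Then $D=(t-z)_+$ has a nonincreasing density on $(0,\infty)$, of total mass $q=\P(z<t)$. By Khinchin's theorem, $D=UV$ in law, with $V\ge0$ and $\P(V>0)=q$. Cauchy--Schwarz gives
\[
t^2\le(\E D)^2=\tfrac14(\E V)^2\le\tfrac14q\,\E V^2=\tfrac34q\,\E D^2\le\tfrac34q(1+t^2).
\]
Hence $\P(z\ge t)\le\psi(t)$. On $[\tau,\sqrt N]$ the function $\psi$ is convex, with $\psi(\tau)\le G(\tau)$ and $\psi(\sqrt N)\le0$. Therefore $\psi(t)\le G(t)$.

Now let $t>m$, and put $s=\max(m,\tau)$. Either \eqref{eq:vp} or the first case gives $\P(z>s)\le G(s)$. The function $u\mapsto\P(z>u)$ is convex on $[s,\sqrt N]$ and vanishes at $\sqrt N$, so it lies below the line $G$ there. Since $z$ has no atom at $t$, the claim follows.
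\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\Delta=x_0-\hat\mu$. The updating formulas $x_0-\hat\mu_*=N\Delta/n$ and $\hat\sigma_*^2=N\hat\sigma^2/n+N\Delta^2/n^2$ give
\[
z_0=\frac{\sqrt N\,\Delta}{\sqrt{n\hat\sigma^2+\Delta^2}}.
\]
Thus $|z_0|\le\sqrt N$, and $\Delta\ge\lambda\hat\sigma$ is equivalent to $z_0\ge\kappa$, even when $\hat\sigma=0$. So
\begin{equation}\label{eq:event}
p(\lambda)=\P(z_0\ge\kappa).
\end{equation}
Since $\sum z_i=0$ and $\sum z_i^2=n$, exchangeability gives $\E z_0=0$ and $\E z_0^2=1$. Lemma \ref{l:chord} now yields $p\le g_N$.

For $N\ge6$ we have $\tau=(\sqrt N+\sqrt{N-3})/3$, and hence
\begin{equation}\label{eq:tau}
\sqrt N=\frac{3\tau^2+1}{2\tau},\qquad
n=\frac{(9\tau^2+1)(\tau^2+1)}{4\tau^2},\qquad
\gamma=\frac{8\tau}{9(1+\tau^2)^2}.
\end{equation}
It follows that $\gamma n\sqrt N=(27\tau^4+12\tau^2+1)/(9\tau^4+9\tau^2)$. For $N=3,4,5$, the quantity $\gamma n\sqrt N$ is below $2.62$, $2.36$ and $2.37$, respectively. In all cases,
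\begin{equation}\label{eq:gam}
\gamma n\sqrt N<3.
\end{equation}
Next,
\[
(1+\lambda^2)g_N(\lambda)=\frac{N(1+\kappa^2)G(\kappa)}{N-\kappa^2}.
\]
On the first branch this is at most $1$. On the other two it equals $4N/(9(N-\kappa^2))$ and $N\gamma(1+\kappa^2)/(\sqrt N+\kappa)$. Both increase with $\kappa$, and the limit at $\sqrt N$ is $\gamma n\sqrt N/2<3/2$.

Finally, $(1+t^2)(\sqrt N-t)$ decreases for $t\ge(\sqrt N+\sqrt{N-3})/3$. Hence
\begin{equation}\label{eq:below}
G(t)\le\frac4{9(1+t^2)}\qquad(\sqrt{5/3}\le t<\sqrt N).
\end{equation}
As $\kappa>\kappa_0$, this gives $g_N<f_N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lit}]
Write $(x_1-\hat\mu)/\hat\sigma$ in law as $m+U(V-m)$. Its first two moments force $\E V=-m$ and $\E V^2=3$, while its range forces $|V|\le\sqrt{N-1}$. So $N\ge4$.

Let $\mu',\sigma'$ be the statistics of $x_1,\dots,x_{N-1}$, and let $d=x_N-\mu'$. Then $\hat\mu=\mu'+d/N$ and $\hat\sigma^2=\frac{N-1}N(\sigma'^2+d^2/N)$. By Cauchy--Schwarz,
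\[
\lambda'\sigma'-d/N\le\sqrt{\lambda'^2+1/N}\,\sqrt{\sigma'^2+d^2/N}=\lambda\hat\sigma.
\]
Thus $\mu'+\lambda'\sigma'\le\hat\mu+\lambda\hat\sigma$. The variables $x_0,\dots,x_{N-1}$ satisfy Assumption \ref{a:uni}. With $L=1+\lambda^2$, Theorem \ref{t:main} gives
\[
p(\lambda)\le g_{N-1}(\lambda')<\frac{3N}{2(N-1)L}\le\frac2L.
\]

It remains to compare with \eqref{eq:old}, where $\lambda>\sqrt{5/3}$. Put $s=2\lambda/\sqrt n$, and let $\kappa'$ be the value of $\kappa$ for $N-1$ and $\lambda'$. Then
\[
\frac1{1+\kappa'^2}=\frac1N+\frac1L,\qquad
\frac1{1+\kappa_0^2}=\frac{(1+s/2)^2}{L+s}=\frac1n+\frac Nn\cdot\frac{1+s}{L+s}.
\]
If $\lambda\ge N$, then $s>3.5$ and $s<L/2$, so $f_N(\lambda)>2/L$.

If $\lambda\le N$, then by \eqref{eq:below} it suffices to show $\kappa'>\kappa_0$. This is equivalent to $1+L/N<Ns\lambda^2/(L+s)$. Since $L+s<2.4\lambda^2$, the right side exceeds $0.7\sqrt N\lambda$. The left side is at most $5/4+\lambda^2/N$. This convex function is below $0.7\sqrt N\lambda$ at $\lambda=\sqrt{5/3}$ and at $\lambda=N$, and hence between them.
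\end{proof}

\section{Proof of Theorem \ref{t:opt}}\label{ap:opt}

Each example is a random list of $n$ numbers with constant sum and constant sum of squares, put in uniformly random order. The result is exchangeable, and $z_0$ is a fixed increasing affine function of a uniformly chosen entry. We call the law of that entry the \emph{marginal} of the list. We rely on a theorem of Wang and Wang.

\begin{lem}[Complete mixability \cite{WW}]\label{l:ww}
Let $k\ge2$. Let $\nu$ be a law on $[0,a]$ consisting of a nonincreasing density and possibly an atom at $0$. If its mean is at least $a/k$, then there are $k$ random variables, each with law $\nu$, whose sum is constant.
\end{lem}

In \cite{WW} this is proved for monotone densities with mean in $[a/k,\,a-a/k]$. The upper limit is automatic here, since the mean is at most $a/2$. To allow an atom, spread the mass of $[0,\varepsilon]$ uniformly over that interval. This keeps the density nonincreasing and does not lower the mean. Then take a weak limit of the couplings as $\varepsilon\to0$.

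The next lemma fixes two power sums at once. One group of entries is mixed conditionally, so that it cancels the fluctuation of another. Related constructions of sums with a prescribed law appear in \cite{MWW}.

\begin{lem}\label{l:two}
For every real $c\in[10,n]$, there is a random list of $n$ numbers with constant sum, constant sum of squares, and marginal $(1-c/n)\delta_0+(c/n)\Unif[0,1]$.
\end{lem}

\begin{proof}
Write $c=a+2m$ with $2\le a<4$ and an integer $m\ge4$, and put $k=\lceil a\rceil$. The law $(1-a/k)\delta_0+(a/k)\Unif[0,a]$ has mean $a^2/(2k)\ge a/k$. Lemma \ref{l:ww} gives $v_1,\dots,v_k$ with this law and with sum $a^2/2$. Let $Q=\sum v_i^2$. Then $0\le Q\le a^3/2$ and $\E Q=a^3/3$. Hence
\[
\eta=\frac{a^3-3Q}{m^3}\in[-\tfrac12,1],\qquad \E\eta=0.
\]
For $\eta$ in this interval,
\[
\phi_\eta(u)=\frac{1-\eta}{2\sqrt u}+\eta,\qquad 0<u\le1,
\]
is a nonincreasing probability density with mean $(2+\eta)/6\ge1/4\ge1/m$. Given the $v_i$, use Lemma \ref{l:ww} to draw $u_1,\dots,u_m$, each with density $\phi_\eta$, with sum $m(2+\eta)/6$. The admissible pairs of a value $\eta$ and a coupling form a compact set, so the coupling can be chosen measurably in $\eta$.

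Form a list from the $v_i$ and the $2m$ numbers $a+m\pm m\sqrt{u_j}$. Its sum is constant. Its sum of squares is
\[
Q+2m(a+m)^2+\frac{m^3(2+\eta)}3=2m(a+m)^2+\frac{2m^3+a^3}3,
\]
which is also constant. Since $\E\eta=0$, each $u_j$ has unconditional density $\phi_0$, so $\sqrt{u_j}$ is uniform on $[0,1]$. The expected number of entries in a Borel subset of $(0,c]$ is therefore its length. The list has $k+2m=\lceil c\rceil\le n$ entries, all in $[0,c]$. Pad it with zeros and divide by $c$.
\end{proof}

For the far tail we use a geometric example.

\begin{lem}\label{l:tri}
For $N\ge3$, there is a random list of $n$ numbers with sum $0$ and sum of squares $n$ whose marginal is unimodal and has a constant density $\rho\ge\frac N{N+2}\cdot\frac3{n\sqrt N}$ on $(0,\sqrt N)$.
\end{lem}

\begin{proof}
Let $M=N-2$. The lists $(v_1,v_2,v_3,w,\dots,w)$ with $M$ copies of $w$, sum $0$ and sum of squares $n$ form a two-dimensional sphere. Choose a point uniformly from the spherical triangle $T=\{v_1,v_2,v_3\ge w\}$.

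Normalize the sphere to have area $4\pi$, and consider a linear function with maximum $R$ on it. By Archimedes' theorem, this function maps area on $T$ to a measure with density $\Theta(t)/R$, where $\Theta(t)$ is the angle that $T$ occupies on the level circle at height $t$. We compute $\Theta$ for $v_1$ and for $w$. Define the continuous nondecreasing function
\[
\omega(t)=\sqrt{\frac{2-(N-1)t^2}{nt^2}}\qquad\text{for }-\sqrt{2/(N-1)}\le t\le-1/\sqrt N,
\]
with $\omega=0$ to the left of this interval and $\omega=1$ to the right.

For $v_1$ we have $R=\sqrt N$. With $b^2=n(N-t^2)/(2N)$, the circle $v_1=t$ is
\[
v_{2,3}=-\frac tN+b\Big(\sqrt{M/N}\cos\theta\pm\sin\theta\Big),\qquad
w=-\frac tN-\frac{2b\cos\theta}{\sqrt{MN}}.
\]
The conditions $v_2,v_3\ge w$ say that $|\theta|\le\theta_0=\arctan\sqrt{N/M}$. The condition $v_1\ge w$ is then automatic for $t\ge0$. For $t<0$ it says that $\tan^2\theta\le\frac NM\cdot\frac{2-(N-1)t^2}{nt^2}$. Hence $\Theta(t)=2\arctan(\omega(t)\sqrt{N/M})$.

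For $w$ we have $R=\sqrt{3/M}$. On the circle $w=t$,
\[
3(v_i-w)=-nt+\sqrt{2n(3-Mt^2)}\,\cos(\theta+2\pi i/3),\qquad i=1,2,3.
\]
For $t\ge0$ the circle misses $T$. For $t<0$, each condition $v_i\ge w$ removes an arc of half-width $\beta$, where $\tan^2\beta=3(2-(N-1)t^2)_+/(nt^2)$. The three arcs are equally spaced, so $\Theta(t)=2\pi-6\arctan(\sqrt3\,\omega(t))$.

The pole $v_1=\sqrt N$ is a vertex of $T$ with angle $2\theta_0$. By symmetry and Girard's formula, $T$ has area $6\theta_0-\pi$. The marginal density thus vanishes outside $(-\sqrt{3/M},\sqrt N)$, and on that interval it equals $\Phi(\omega(t))/(n(6\theta_0-\pi))$, where
\[
\Phi(\omega)=\frac6{\sqrt N}\arctan\big(\omega\sqrt{N/M}\big)+\frac{M^{3/2}}{\sqrt3}\big(2\pi-6\arctan(\sqrt3\,\omega)\big).
\]
Because $M\ge1$ and $N\ge3$,
\[
\Phi'(\omega)=6\sqrt M\Big(\frac1{M+N\omega^2}-\frac M{1+3\omega^2}\Big)\le0.
\]
The density is therefore nonincreasing on its support, and the marginal is unimodal. On $(0,\sqrt N)$ the density equals $\rho=6\theta_0/(n\sqrt N(6\theta_0-\pi))$. Finally,
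\[
2\theta_0=\frac\pi2+\arcsin\frac1{N-1}\le\frac{\pi N}{2(N-1)},
\]
which gives $6\theta_0/(6\theta_0-\pi)\ge3N/(N+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Write $g=g_N(\lambda)$, and recall \eqref{eq:event}. The law $(1-q)\delta_0+q\,\Unif[0,1]$ has mean $q/2$ and variance $\sigma_q^2=q(4-3q)/12$. Up to affine maps, these are the known extremal laws for \eqref{eq:vp} \cite{IKH}. For $N\ge6$, \eqref{eq:tau} gives
\begin{equation}\label{eq:ctau}
3nG(\tau)=3+\frac1{3\tau^2}\in(3,4).
\end{equation}

(a) Suppose that $g\le1/6$. By \eqref{eq:ctau}, $\kappa$ lies on the second branch. Put $q=3g=4/(3(1+\kappa^2))$. Then
\begin{equation}\label{eq:q}
q/2+\kappa\sigma_q=2/3,\qquad \kappa/\sigma_q=2/q.
\end{equation}
Lemma \ref{l:two} applies with $c=nq\in[10,n]$, and gives $\P(z_0\ge\kappa)=q/3=g$.

If $g>1/6$, put $q=1-g=4\kappa^2/(3(1+\kappa^2))$, and negate the list of Lemma \ref{l:two} with $c=nq$. Then $z_0$ has an atom of mass $g$ at its largest value, which is $q/(2\sigma_q)=\kappa$.

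(b) Lemma \ref{l:tri} gives $p(\lambda)=\rho(\sqrt N-\kappa)$. The first claim follows from \eqref{eq:gam}. The second follows from $\lambda^2(\sqrt N-\kappa)\to n\sqrt N/2$.

(c) Suppose that $g>1-10/n$. Apply (a) at the larger multiplier where $g_N=1-10/n$. Since $p$ is nonincreasing, $g_N^\star(\lambda)\ge1-10/n$.

By (a), (b) and \eqref{eq:ctau}, only the second branch with $3<c<10$ remains, where $q=3g$ and $c=nq$. Let $k=\lceil c\rceil$. Applying Lemma \ref{l:ww} to the squares gives $y_1,\dots,y_k$, each with law $(1-c/k)\delta_0+(c/k)\Unif[0,1]$, with $\sum y_i^2=c/3$. Their sum $S$ satisfies $c/3\le S\le\sqrt{kc/3}\le2c/3$.

Let $M$ be the largest even integer not exceeding $n-k$. Then $M\ge10$ and $M\ge n-11\ge9n/20$. Set
\[
a=\frac{c/2-S}M,\qquad b=\sqrt{\frac{c^2}{9M^2}-3a^2}.
\]
Since $|a|\le c/(6M)$, we have $b\ge|a|$. Independently of the $y_i$, take $s_1,\dots,s_{M/2}$ uniform on $[0,1]$ with $\sum s_j^2=M/6$, again by Lemma \ref{l:ww}. Form a list of length $n$ from the $y_i$, the $M$ numbers $a\pm bs_j$, and one zero if needed.

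This list has sum $c/2$ and sum of squares $c/3+c^2/(27M)$. Its marginal is a mixture of $\delta_0$ and uniform laws on intervals containing $0$, so it is unimodal. The marginal has mean $q/2$ and variance $\sigma^2=\sigma_q^2+c^2/(27Mn)$. By \eqref{eq:q},
\[
\frac q2+\kappa\sigma\le\frac23+\frac{\kappa}{2\sigma_q}\cdot\frac{c^2}{27Mn}=\frac23+\frac c{27M}.
\]
Counting only the entries $y_i$, we obtain
\[
p(\lambda)\ge q\Big(\frac13-\frac c{27M}\Big)=g\Big(1-\frac c{9M}\Big)\ge g\Big(1-\frac3n\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:lc}}\label{ap:lc}

We need a special case of the monotonicity of ratios of means \cite{MOP}, and include its short proof.

\begin{lem}\label{l:star}
Let $d\ne0$ be a nonnegative vector. Let $\chi(0)=0$, and let $\chi(t)/t$ be positive and nondecreasing on $(0,\max_jd_j]$. Then $\sum_j\chi(d_j)/\|\chi(d)\|_2\le\sum_jd_j/\|d\|_2$.
\end{lem}

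\begin{proof}
Draw an index $j$ with probability proportional to $d_j$, and put $R=\chi(d_j)/d_j$. Chebyshev's association inequality gives $\E[d_jR^2]\ge\E[d_j]\,\E[R^2]\ge\E[d_j](\E R)^2$. Writing out the expectations gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lc}]
The inverse $\varphi$ of $-\log(1-F)$ is concave and strictly increasing on $(0,\infty)$. We may take $x_i=\varphi(e_i)$ with independent standard exponential variables $e_i$. Let $D_j=x_0-x_j$ for $1\le j\le N$. The event $x_0-\hat\mu\ge\lambda\hat\sigma$ says exactly that
\[
D\in\mathcal K=\Big\{v\in\mathbb R^N:\ \sum_jv_j\ge\sqrt{\frac{N\lambda^2}{1+\lambda^2}}\;\|v\|_2\Big\}.
\]
Assume this event. Almost surely $D\ne0$, so the entrywise positive part $D_+$ is a nonzero element of $\mathcal K$. Now $(D_j)_+=\chi(d_j)$, where $d_j=(e_0-e_j)_+$ and $\chi(t)=\varphi(e_0)-\varphi(e_0-t)$. The function $\chi$ is convex and strictly increasing, with $\chi(0)=0$. Lemma \ref{l:star} gives $d\in\mathcal K\setminus\{0\}$. By Cauchy--Schwarz, $d$ has at least $N\lambda^2/(1+\lambda^2)$ nonzero entries, and hence at most $r$ zero entries.

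If $\lambda>\sqrt{N-1}$, then $r=0$ and $d_j=e_0-e_j$ for all $j$. The same event then occurs for the exponential sample, which proves the last assertion.

In general, $e_0$ exceeds the $(r+1)$th largest of $e_1,\dots,e_N$, which we call $e^\circ$. The relation $d\in\mathcal K$ says that $e_0$ is at least the mean plus $\lambda$ standard deviations of the numbers $\min(e_j,e_0)$. Truncating further at $e^\circ$ increases neither the mean nor any pairwise distance. So $e_0\ge\mu^\circ+\lambda\sigma^\circ$, where $\mu^\circ$ and $\sigma^\circ$ are the statistics of the numbers $\min(e_j,e^\circ)$. These are independent of $e_0$, and therefore
\begin{equation}\label{eq:lap}
p(\lambda)\le\E\exp(-\mu^\circ-\lambda\sigma^\circ).
\end{equation}

By R\'enyi's representation \cite{Ren}, the $i$th largest truncated value is $\sum_{j=\max(i,r+1)}^N\xi_j/j$, with independent standard exponential variables $\xi_j$. Thus $\mu^\circ=\frac1N\sum_{j>r}\xi_j$. Let $a_i=\sum_{j=i}^N1/j-1$. Exchanging the order of summation gives
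\[
\sum_{i\le j}a_i=j(H_N-H_j),\qquad \sum_{i=1}^Na_i=0,\qquad \sum_{i=1}^Na_i^2=\sum_{j=1}^N(H_N-H_j)=N-H_N.
\]
Apply Cauchy--Schwarz to $(a_i)$ and the centered truncated values in decreasing order. This gives
\[
\sqrt{N(N-H_N)}\;\sigma^\circ\ge\sum_{j>r}(H_N-H_j)\xi_j.
\]
Substitute into \eqref{eq:lap} and use $\E\exp(-s\xi_j)=1/(1+s)$ to obtain $p(\lambda)\le\ell_N(\lambda)$.
\end{proof}

\end{document}
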